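\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathrm I}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\av}[1]{\langle#1\rangle}

\title{\textbf{Commuting Anchors: Depth Barriers for\\ Symplectic Parallel-in-Time Propagation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parallel-in-time solvers evaluate a Hamiltonian at many physical times at once, while long simulations call for a symplectic map. The Parallel Local Affine Scan (PLAS) of HamiFormer provides both when its anchors are frozen, but loses symplecticity when they respond to the initial state. We show that this loss is unavoidable. If a smooth algorithm queries the Hamiltonian in $K$ parallel rounds and returns a symplectic map, then the points on which its output depends split into $K$ Poisson-commuting families. Positions at different times do not commute. Hence matching an $L$-step integrator to first order in the potential takes $L$ rounds, even with arbitrarily many processors, derivatives of any order, and learned corrections. Without the structural requirement, one round suffices. The same bound holds for volume-preserving and for reversible algorithms. For nonseparable Hamiltonians no finite number of rounds is enough, and Newton-type methods need $\log_2N-O(\log\log N)$ rounds to be symplectic to order $N$, which makes PLAS asymptotically optimal. Finally, anchors tied to a fixed lattice restore exact symplecticity in one round, at the price of a small bias.
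\end{abstract}

\section{Introduction}

Long Hamiltonian simulations owe their reliability to symplectic integrators \cite{hlw} and much of their cost to sequential force evaluations. Parallel-in-time methods address the cost by evaluating the force along a guessed trajectory and then correcting the guess \cite{saha,parareal,deer}. A truncated iteration, however, is generally not symplectic, even when every propagator inside it is. Several variants of the parareal method were designed to recover this structure \cite{balwu,dai,jl}.

Huang et al.\ \cite{hami} come close to combining the two properties. Their PLAS solver evaluates gradients and Hessians in parallel at a sequence of anchors and builds an exactly symplectic affine map at each one. As they point out, the identity concerns fixed anchors. Useful anchors follow the initial state, and their derivatives then enter the Jacobian of the prediction. Could better anchors, more derivatives, or a learned residual make the \emph{whole} parallel computation symplectic?

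We show that they cannot. A query that returns derivatives up to order $s$ puts the unseen derivative of order $s+1$ into the Jacobian of the output. These unseen derivatives can be varied independently at different anchors, and symplecticity survives such variations only if the anchors of one round Poisson commute. For a free particle, the positions at times $t$ and $t'$ have bracket $(t'-t)\Id$. One round can therefore use the force at only one time. The argument places no restriction on the smooth computations performed between queries.

Two relaxations remain. One can ask for symplecticity only to high order, or one can use anchors that do not move with the state. We quantify both.

This paper makes three contributions:
\begin{itemize}
\item We prove a structure theorem for all smooth symplectic, volume-preserving, or reversible algorithms with finitely many queries (Theorem~\ref{thm:main}). It gives a sharp bound that excludes parallel speedup (Theorem~\ref{thm:depth}) and an impossibility result for nonseparable Hamiltonians (Corollary~\ref{cor:general}).
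\item We determine, with the correct leading constant, how many Newton-type rounds are needed for a prescribed order of symplecticity (Theorem~\ref{thm:order}).
\item We give a lattice-anchored scan that turns any sufficiently accurate trajectory guess into the value of one fixed symplectic map, using a single parallel round (Proposition~\ref{prop:lattice}).
\end{itemize}

\section{Related Work}

\noindent\textbf{Parallel-in-time Hamiltonian integration.}
Saha, Stadel and Tremaine \cite{saha} solve a symplectic scheme by parallel iteration, so structure is recovered at convergence. Bal and Wu \cite{balwu} interpolate the generating function of the parareal correction. Dai et al.\ \cite{dai} describe this interpolation as an open question in high dimension and construct a variant that is symmetric on the space of all iterates. Gander and Hairer \cite{gh} analyze convergence over long windows, and recent solar-system computations control the nonsymplectic residual by a tolerance \cite{hippke}. The theory of parallel Newton solvers relates conditioning and convergence to stability \cite{gonzalez,lu}. Our obstruction is different in kind: it holds for arbitrarily weak forces, where these solvers converge fastest.

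\noindent\textbf{Barriers for geometric integrators.}
The closest earlier results concern fixed families of formulas. Explicit symplectic partitioned Runge--Kutta and Nystr\"om methods are splitting methods \cite{os,hlw}, which implies our depth barrier within those families. Genuinely multiderivative Runge--Kutta methods are not symplectic \cite{hms}. These proofs use identities between tableau coefficients, which are unavailable for nonlinear or learned corrections. Tupper \cite{tupper} rules out joint conservation of area and energy in a general model with finitely many evaluations, and we share his idea of modifying the Hamiltonian where an algorithm cannot notice. For nonseparable Hamiltonians, explicit methods have been derived from a doubled phase space \cite{pihajoki,tao,mei}. Corollary~\ref{cor:general} limits what such constructions can achieve in the original variables. To our knowledge, no depth bound for general symplectic algorithms was known.

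\noindent\textbf{Approximate symplecticity and surrogate Hamiltonians.}
Aubry and Chartier \cite{ac} introduced pseudo-symplectic order, building on the tree conditions of Calvo and Sanz-Serna \cite{css}; see also \cite{stepanov}. The rapid convergence of truncated Newton iterations is classical \cite{jkn,tan}, and their connection with Strahler numbers appears in \cite{ekl}. The new part of Theorem~\ref{thm:order} is the barrier. Our lattice construction combines blended Taylor polynomials \cite{ic} with the standard covering by shifted cubes, and is close in spirit to \cite{balwu}.

\section{Anchor Programs}

\subsection{States, queries, and rounds}

States are $z=(q,p)\in\R^{2d}$, the canonical matrix is $J$, and $f=J\nabla H$. The unknown part of the Hamiltonian is a function $W\in C^\infty(\R^\nu)$. In the \emph{general class}, $H=W$ and $\nu=2d$. In the \emph{mechanical class}, $H=\frac12|p|^2+W(q)$ and $\nu=d$. A query at an \emph{anchor} $y$ returns the jet $j^rW(y)=(W,\nabla W,\dots,\nabla^rW)(y)$, where $r$ is any fixed integer.

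A \emph{$K$-round program} has finitely many queries $i=1,\dots,m$, with rounds $\kappa_i\in\{1,\dots,K\}$, and computes
\begin{equation}
y_i=Y_i\bigl(z,(u_j)_{\kappa_j<\kappa_i}\bigr),\qquad u_i=j^rW(y_i),\qquad \Psi_W(z)=F(z,u_1,\dots,u_m).
\label{eq:program}
\end{equation}
The maps $Y_i$ and $F$ are smooth on open sets and independent of $W$. They may contain linear solves, exact flows of known models, or neural networks. Our barriers are local, so they apply to a branching program on any neighborhood where its branches are constant. Throughout, $D$ is the total derivative with respect to the initial state.

\subsection{Geometric programs and active anchors}

Give $C^\infty(\R^\nu)$ the topology of locally uniform convergence of all derivatives. A program is \emph{symplectic} at $(z,W)$ if $D\Psi^\top J\,D\Psi=J$ at all nearby pairs, and \emph{volume-preserving} if $\det D\Psi=1$ there. It is \emph{explicitly invertible} if a second program $\Psi'$, with any number of rounds, satisfies $\Psi'_{W'}(\Psi_{W'}(z'))=z'$ at all nearby pairs $(z',W')$. Time-symmetric and momentum-reversible methods have this property. We call a program \emph{geometric} if it is volume-preserving or explicitly invertible. Symplectic programs are geometric.

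By the chain rule, the \emph{first variation} at $W$ has the form
\begin{equation}
\dot\Psi_z[\phi]:=\frac{d}{d\epsilon}\Big|_{\epsilon=0}\Psi_{W+\epsilon\phi}(z)=\sum_i\Lambda_i\,j^r\phi(y_i).
\label{eq:variation}
\end{equation}
The \emph{sensitivity} $\Lambda_i$ is the derivative of the output with respect to an error injected into $u_i$, including its effect on later anchors. It is continuous in $(z,W)$. A point $y$ is \emph{active} if $\sum_{i:y_i=y}\Lambda_i\ne0$. If $\phi$ vanishes near every active point, then $\dot\Psi_z[\phi]=0$.

\subsection{Symplectic Euler, PLAS, and Newton-type programs}

Let $\Pi_q,\Pi_p$ be the coordinate projections. The symplectic-Euler rollout over $T=Lh$ is
\begin{equation}
x_k=z_{k-1}+h\Pi_pf(x_k),\qquad z_k=z_{k-1}+hf(x_k),\qquad z_0=z,\qquad \Phi_W(z)=z_L.
\label{eq:se}
\end{equation}
Its \emph{nodes} are the points where $W$ is evaluated: $x_k$ in the general class and $q_{k-1}$ in the mechanical class. A PLAS sweep \cite{hami}, without residuals or mixing, replaces $W$ in step $k$ by its quadratic Taylor polynomial at the $k$th anchor. The resulting nodes become the next anchors. Each sweep costs one round.

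In the general class, a program is of \emph{Newton type} if every anchor and the output equal $z$ plus a formal series of terms
\begin{equation}
c\;\Pi\,hf'(y_{i_1})\;\Pi\,hf'(y_{i_2})\cdots\Pi\,hf'(y_{i_l})\;\Pi\,hf(y_{i_0}),\qquad l\ge0,
\label{eq:newton}
\end{equation}
and the output is $z+\gamma hf(z)+O(h^2)$ with $\gamma\neq0$. Each $\Pi$ is $\Pi_q$ or $\Pi_p$, the anchors come from completed rounds, and the real coefficients $c$ do not depend on $z$, $H$, $h$, or $d$. This class contains explicit Runge--Kutta, Rosenbrock, and exponential Rosenbrock methods, and PLAS started from the constant trajectory. A program has \emph{symplectic order $N$} if $D\Psi^\top J\,D\Psi=J+O(h^{N+1})$ for every $d$ and every smooth $H$.

\subsection{Theoretical properties}

Proofs are in Appendix~\ref{app}. The first theorem assumes no relation between $\nu$ and $d$.

\begin{theorem}[Commuting anchors]
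\label{thm:main}
Let a $K$-round program be geometric at every point of $\Omega\times\{W\}$, with $\Omega$ open and nonempty. There is a nonempty open $\Omega'\subset\Omega$ on which the active points are given by a fixed list of pairwise distinct anchors $y_i(z)$. At each $z\in\Omega'$, this list splits into at most $K$ groups $I$, each satisfying
\begin{equation}
\bigcap_{i\in I}\ker Dy_i(z)\ne\{0\}.
\label{eq:kernel}
\end{equation}
If the program is symplectic, the anchors in each group also Poisson commute:
\begin{equation}
Dy_i(z)\,J\,Dy_j(z)^\top=0\qquad(i,j\in I).
\label{eq:commute}
\end{equation}
\end{theorem}

Condition~\eqref{eq:kernel} says that no group determines the initial state to first order. Two positions on a free trajectory do determine it.

\begin{theorem}[No parallel speedup]
\label{thm:depth}
In the mechanical class, let a $K$-round program be geometric at every point of $\Omega\times\{0\}$, with $\Omega$ open and nonempty.

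\emph{(a)} Suppose that $|\Pi_p(\dot\Psi_z-\dot\Phi_z)[\phi]|\le\theta T\norm{\nabla\phi}_\infty$ for all $z\in\Omega$ and $\phi\in C_c^\infty$, where $0\le\theta<1$. Then
\begin{equation}
K\ge\lceil(1-\theta)L\rceil,
\end{equation}
and a symplectic program attains this bound. In particular, if the program is \emph{tangent} to the rollout, meaning that $\Psi_{\epsilon\phi}=\Phi_{\epsilon\phi}+o(\epsilon)$ on $\Omega$ for every $\phi$, then $K\ge L$.

\emph{(b)} Suppose instead that, at $W=0$, each anchor has a time $t_i$ with $|y_i(z)-q-t_ip|\le1$ on $\Omega$, and that $D(y_i,y_j)$ is invertible on a dense subset of $\Omega$ whenever $t_i\ne t_j$. Then for a dense set of $z\in\Omega$ there is a potential $\phi$ with $\dot\Psi_z[\phi]=0$ for which the first variation of the exact time-$T$ flow has norm at least
\begin{equation}
\bigl(\lfloor T|p|\rfloor-3K\bigr)/|p|^2.
\end{equation}
Each derivative of $\phi$ is bounded by a constant that depends only on its order. The invertibility assumption is automatic if the anchors are real-analytic in $z$ and $\Omega$ is a sufficiently large ball.
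\end{theorem}

Part (a) assumes nothing about the anchors. Part (b) shows that, for anchors that follow the trajectory, the depth must grow linearly with the horizon even on uniformly smooth potentials.

\begin{corollary}[Nonseparable Hamiltonians]
\label{cor:general}
In the general class, no program that is geometric on a nonempty open set of states at $H=0$ satisfies $\Psi_{hH}(z)=z+hJ\nabla H(z)+o(h)$ on that set for all $H$. If a program acts symplectically on an extended state space $\R^{2d'}$, and some anchor is active with rank $2d$ on a nonempty open set, then $d'\ge2d$.
\end{corollary}

Thus the doubling of phase space in \cite{pihajoki,tao} is minimal.

\begin{theorem}[Depth of approximate symplecticity]
\label{thm:order}
A $K$-round Newton-type program of symplectic order $N$, with any number of queries per round, satisfies
\begin{equation}
N<K\,2^{K+1}.
\end{equation}
PLAS with $K$ sweeps from the constant trajectory has symplectic order $2^{K+1}-2$. For $N\ge2$, the least number of rounds giving order $N$ therefore lies between $\log_2N-\log_2\log_2N-1$ and $\log_2(N+2)$.
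\end{theorem}

Locally constant anchors commute with everything, so Theorem~\ref{thm:main} leaves them available.

\begin{proposition}[Lattice-anchored scan]
\label{prop:lattice}
Under uniform derivative bounds and a step restriction, for each sufficiently small $\delta$ there is a smooth symplectic map $\widetilde\Phi=\Phi_W+O(\delta^2)$ with the following property. Given any guesses within $\delta$ of the $L$ nodes, one round of at most $(\nu+1)L$ second-order queries determines $\widetilde\Phi(z)$ exactly. For a randomly shifted lattice, the expected number of queries is at most $8L/5$.
\end{proposition}

The map $\widetilde\Phi$ does not depend on the guesses. They may be discontinuous in $z$, or come from a diffusion sample refined by PLAS. Appendix~\ref{app:lattice} gives the constants, which are polynomial in $\nu$.

\section{Consequences for Solver Design}

\subsection{A two-edge example}

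Take the mechanical class with $d=1$, $h=1$, and $L=2$, and use the free-flight anchors $q$ and $y=q+p$. One PLAS sweep gives
\[
q_1=y-W'(q),\qquad p_2=p-W'(q)-W'(y)+W''(y)W'(q),\qquad q_2=q_1+p_2.
\]
Both frozen affine maps are symplectic, but direct differentiation yields
\[
\det D\Psi_W=1-W'(q)\,W''(q)\,W'''(q+p).
\]
The defect contains a derivative that the sweep never queried. Querying it and correcting for it would introduce the next derivative. The proof of Theorem~\ref{thm:main} shows that such corrections never terminate.

\subsection{Comparison of designs}

At $W=0$, free-flight anchors coincide with the nodes, so one PLAS sweep is tangent to the rollout for every $L$. Table~\ref{tab} shows that any two of low depth, symplecticity, and tangency can be achieved together. Theorem~\ref{thm:depth} excludes all three. In particular, no smooth residual network or projection can make a sweep symplectic while keeping it tangent, unless the total depth reaches $L$.

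\begin{table}[h]
\centering
\caption{Mechanical class near $W=0$, with free-flight guesses and $L\ge2$.}
\label{tab}
\begin{tabular}{lccc}
\toprule
Method & Rounds & Symplectic in $z$ & Tangent to the rollout\\
\midrule
Sequential symplectic Euler & $L$ & yes & yes\\
PLAS & $1$ & no & yes\\
Lattice-anchored scan & $1$ & yes & no\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

The active anchors of a $K$-round symplectic computation form at most $K$ commuting families. This excludes parallel speedup for symplectic solvers that are tangent to their sequential integrator, and the conclusion extends to volume preservation and reversibility. Among Newton-type methods, PLAS approaches symplecticity at an asymptotically optimal rate. Lattice anchors give exact symplecticity for a nearby Hamiltonian.

The results concern exact arithmetic and count query rounds, with other computation free. They do not bound long-time energy drift, and they do not apply to Hamiltonians known to lie in a finite-dimensional family. Theorem~\ref{thm:order} is limited to Newton-type programs and leaves a gap of about a factor $K$ in the attainable order.

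\appendix
\numberwithin{equation}{section}
\section*{Supplementary Material}
\section{Proofs and Scope of the Results}
\label{app}

We use one observation about coincident anchors several times. Given finitely many continuous point-valued functions on a nonempty open set, choose an argument that maximizes the number of distinct values. Distinct values remain distinct nearby, and their number cannot increase. Hence the \emph{coincidence pattern}, which records the functions that agree, is constant near that argument. Such arguments exist in every nonempty open set.

\subsection{Rigidity of a single round}

\begin{lemma}[One round]
\label{lem:round}
Let a program be geometric at $(z,W)$, with pairwise distinct anchors. Let $I$ be a nonempty set of queries from one round, with $\Lambda_i\ne0$ for each $i\in I$. Then \eqref{eq:kernel} holds. If the program is symplectic, \eqref{eq:commute} also holds.
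\end{lemma}

The hypotheses are open conditions on $(z,W)$ and the conclusions are closed. It therefore suffices to prove the conclusions at arbitrarily close pairs.

\begin{proof}[Proof for volume-preserving programs]
\emph{Step 1: isolate the round.}
Choose disjoint closed balls $B_i$ centered at the anchors $y_i$, $i\in I$, and containing no other anchor. Write $y_i(z')$ for the anchors of the run with $W$ from a nearby state $z'$. Define $G(z',v)$ as the output when query $i\in I$ receives the answer $j^rW(y_i(z'))+v_i$ and all other queries are answered by $W$. This function is smooth near $(z,0)$, and $\partial_{v_i}G(z,0)=\Lambda_i$.

Let $\phi$ be small and supported in $\bigcup_i B_i$. In the run with $W+\phi$, queries outside $I$ stay outside the balls by continuity. Earlier rounds therefore do not see $\phi$, the anchors in $I$ do not move, and
\begin{equation}
\Psi_{W+\phi}(z')=G\bigl(z',(j^r\phi(y_i(z')))_{i\in I}\bigr).
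\label{eq:isolate}
\end{equation}

\emph{Step 2: vary the first unused derivative.}
Write $v_i=(v_i^0,\dots,v_i^r)$, where $v_i^s$ is a symmetric $s$-tensor. Near $(z,0)$, let $s_i(z',v)$ be the largest $s$ with $\partial_{v_i^s}G(z',v)\ne0$. It exists because $\Lambda_i\ne0$, and it is lower semicontinuous. Fix a maximizer $(z',v)$ of $\sum_is_i$ in an arbitrarily small open neighborhood of $(z,0)$. Each $s_i$ is constant near $(z',v)$, so there $G$ is independent of $v_i^s$ for $s>s_i$.

Choose fixed cutoffs $\chi_i$, supported in $B_i$ and equal to one near its center. Let $\phi$ be the sum over $i\in I$ of $\chi_i$ times the polynomial of degree at most $r$ with jet $v_i$ at $y_i(z')$. Then $\phi\to0$ as $(z',v)\to(z,0)$, so $A=D\Psi_{W+\phi}(z')$ has determinant one. From now on, $y_i$ and $Dy_i$ are evaluated at $z'$. Define
\[
\xi_i(a)=A^{-1}\,\partial_{v_i^{s_i}}G(z',v)\,[a^{\otimes s_i}],\qquad a\in\R^\nu.
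\]
Tensor powers span the symmetric tensors, so $\xi_i$ is a nonzero polynomial map.

Take any finite list of pairs $(i_l,a_l)\in I\times\R^\nu$. For small real $\alpha_l$, put
\[
\phi_\alpha(x)=\phi(x)+\sum_l\alpha_l\,\chi_{i_l}(x)\,\frac{\bigl(a_l\cdot(x-y_{i_l})\bigr)^{s_{i_l}+1}}{(s_{i_l}+1)!}.
\]
At $y_i$ this changes only the derivative of order $s_i+1$. Neither $G$ nor its partial derivatives depend locally on that derivative. When \eqref{eq:isolate} is differentiated, it enters only through the derivative of $\nabla^{s_i}\phi_\alpha(y_i(z'))$. Hence
\begin{equation}
D\Psi_{W+\phi_\alpha}(z')=A\Bigl(\Id+\sum_l\alpha_l\,\xi_{i_l}(a_l)\,a_l^\top Dy_{i_l}\Bigr).
\label{eq:rankone}
\end{equation}

\emph{Step 3: exclude cycles.}
Set $P_{ij}(a,b)=a^\top Dy_i\,\xi_j(b)$ and $Q_{lk}=P_{i_li_k}(a_l,a_k)$. Volume preservation and Sylvester's determinant identity give $\det(\Id+\operatorname{diag}(\alpha)Q)=1$ for small $\alpha$. The nonconstant coefficients of this polynomial are the principal minors of $Q$, so they all vanish.

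The directed graph of nonzero entries of $Q$ therefore has no cycle, including loops. Indeed, a shortest cycle has no chords, so it would contribute the only nonzero term to the principal minor on its vertices.

Lists of length two give $P_{ij}(a,b)P_{ji}(b,a)=0$ for all $a,b$. For $i=j$, a product of two polynomials vanishes identically, so $P_{ii}\equiv0$. Now take a list with one vector $a_i$ for each $i\in I$. Choose these vectors generically, so that $\xi_i(a_i)\ne0$, and $P_{ij}(a_i,a_j)\ne0$ whenever $P_{ij}\not\equiv0$. An acyclic graph has a vertex without incoming edges, so some column $j$ of $Q$ is zero. Then $P_{ij}\equiv0$ for every $i$, which means that $Dy_i\,\xi_j(a_j)=0$. This proves \eqref{eq:kernel}.

\emph{Step 4: the symplectic case.}
Take $a,b$ with $\xi=\xi_i(a)\ne0$ and $\xi'=\xi_j(b)\ne0$, and put $c=Dy_i^\top a$ and $c'=Dy_j^\top b$. By \eqref{eq:rankone}, $\Id+\alpha\xi c^\top$ is symplectic for small $\alpha$. The term linear in $\alpha$ gives $(J\xi)c^\top=c(J\xi)^\top$, so $c=\lambda J\xi$ for a scalar $\lambda$. Likewise $c'=\lambda'J\xi'$. Consequently,
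\[
c^\top Jc'=-\lambda'P_{ij}(a,b)=\lambda P_{ji}(b,a).
\]
One of the last two expressions vanishes by Step 3. Thus $a^\top Dy_i\,J\,Dy_j^\top b=0$ for a dense set of $(a,b)$, which proves \eqref{eq:commute}.
\end{proof}

\begin{proof}[Proof for explicitly invertible programs]
Consider the anchors of $\Psi$ at $z$ together with those of $\Psi'$ at $\Psi_W(z)$. After perturbing $(z,W)$, their coincidence pattern is locally constant in $(z,W)$. The matrix $A=D\Psi_W(z)$ is invertible, with inverse $D\Psi'_W$. For $i\in I$, choose $\phi_i$ with $\zeta_i=\dot\Psi_z[\phi_i]\ne0$, supported in a ball about $y_i$ that contains no other point queried by either program.

The inverse program must query $y_i$. Otherwise it would not see $\phi_i$, and differentiating $\Psi'_W(\Psi_{W+\epsilon\phi_i}(z))=z$ would give $A^{-1}\zeta_i=0$. Let $y_i'$ be an earliest query of $\Psi'$ at $y_i$, and choose $j\in I$ so that $y_j'$ has the latest round. No query in an earlier round sees $\phi_j$. Hence adding $\epsilon\phi_j$ changes none of the functions $y_i'(\cdot)$ or $y_i(\cdot)$, $i\in I$. Constancy of the coincidence pattern gives
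\[
y_i'\bigl(\Psi_{W+\epsilon\phi_j}(z')\bigr)=y_i(z')
\]
near $(z',\epsilon)=(z,0)$. Differentiating in $\epsilon$ and $z'$ yields $Dy_i'\,\zeta_j=0$ and $Dy_i'\,A=Dy_i$. The nonzero vector $A^{-1}\zeta_j$ therefore lies in every $\ker Dy_i$.
\end{proof}

\subsection{Coincident anchors and the partition into rounds}

Iterative methods query the same point in several rounds whenever their initial guess is exact. The following argument removes the distinctness assumption.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With $W$ fixed, shrink $\Omega$ until the coincidence pattern is constant. Call its classes \emph{clusters}, and let $\Lambda_C$ be the sum of the sensitivities in a cluster $C$. Choose a state that maximizes the number of nonzero $\Lambda_C$. On a neighborhood $\Omega'$ of that state, the set of active clusters is constant. One representative of each gives the required list.

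Fix $z\in\Omega'$. Choose $(z^n,W^n)\to(z,W)$ such that the coincidence pattern is constant near each $(z^n,W^n)$, now in both variables. Near such a pair, keep one earliest query from each class of coincident anchors and copy its answer to the others. This gives a program with distinct anchors, the same output, and the same retained anchor functions.

For large $n$, anchors from different clusters remain distinct, and $\Lambda_C(z^n,W^n)\ne0$ for every active cluster. Jets at distinct points can be prescribed independently. Comparing \eqref{eq:variation} for the two programs therefore shows that $\Lambda_C(z^n,W^n)$ is the sum of the sensitivities of the retained queries in $C$. So some retained query $i(C)\in C$ has nonzero sensitivity.

Pass to a subsequence on which every $i(C)$ is constant, and group the active clusters by the round of $i(C)$. There are at most $K$ groups, and Lemma~\ref{lem:round} applies to each at $(z^n,W^n)$. Its conclusions pass to the limit. At $W$, all anchors of a cluster agree throughout $\Omega'$, so they have the same derivative at $z$.
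\end{proof}

\subsection{Depth bounds}

\begin{proof}[Proof of Theorem~\ref{thm:depth}(a)]
Remove $\{p=0\}$ from $\Omega$ and apply Theorem~\ref{thm:main}. At $W=0$ the nodes $q_k=q+khp$, $0\le k<L$, are distinct, and the momentum component of $\dot\Phi_z[\phi]$ is $-h\sum_k\nabla\phi(q_k)$. Each relation $y_i(z)=q_k(z)$ defines a closed set. After shrinking $\Omega'$ finitely many times, each such relation holds everywhere or nowhere.

For $k\ne l$, the matrices $Dq_k=[\Id\;\;kh\Id]$ and $Dq_l$ have no common nonzero kernel vector. Each group therefore contains at most one node, so at least $L-K$ nodes are inactive.

Fix $z\in\Omega'$. Around each inactive node place a bump whose gradient has supremum norm one and equals $e_1$ at that node. Any nonzero bump can be brought to this form by a rigid motion and scaling. Choose the supports disjoint from each other and from the active points. The sum $\phi$ satisfies $\norm{\nabla\phi}_\infty\le1$, $\dot\Psi_z[\phi]=0$, and $|\Pi_p\dot\Phi_z[\phi]|\ge(L-K)h$. Hence $L-K\le\theta L$.

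Conversely, keep $K$ of the $L$ momentum updates in \eqref{eq:se} and omit the others. This is a symplectic $K$-round program with first-variation momentum error at most $(L-K)h\norm{\nabla\phi}_\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}(b)]
The states with $p\ne0$ at which all the stated differentials are invertible form an open dense subset of $\Omega$. Apply Theorem~\ref{thm:main} in any nonempty open part of it. By \eqref{eq:kernel}, the anchors in a group share one time. The active points therefore lie in at most $K$ balls of radius one.

Let $\ell(x)=p\cdot(x-q)/|p|$. The image of each ball under $\ell$ meets at most three of the intervals $(k,k+1)$, $0\le k<\lfloor T|p|\rfloor$. Fix a nonnegative $\psi\in C_c^\infty((0,1))$ with integral one. Let $\omega$ be the sum of its translates over the intervals that are not met, and put $\phi=\omega\circ\ell$. Then $\dot\Psi_z[\phi]=0$, and the derivatives of $\phi$ are bounded by those of $\psi$. For the exact flow, the first variation of the final position in the direction of $p$ is
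\[
-\int_0^T(T-t)\,\omega'(t|p|)\,dt=-\frac1{|p|^2}\int_0^{T|p|}\omega(s)\,ds,
\]
because $\omega(0)=0$. The last integral is at least $\lfloor T|p|\rfloor-3K$.

For the analytic case, let $g=(y_i,y_j)$ and $Bz=(q+t_ip,q+t_jp)$ with $t_i\ne t_j$. Then $B$ is invertible and $|g(z)-Bz|\le\sqrt2$. Suppose that the radius of $\Omega$ exceeds $\sqrt2\norm{B^{-1}}$ for every such pair. For $w$ near the center, $z\mapsto w+z-B^{-1}g(z)$ maps a slightly smaller closed ball into itself. By Brouwer's theorem, $g(z)=Bw$ has a solution. The image of $g$ thus has interior, so $\det Dg\not\equiv0$ by Sard's theorem. By analyticity, $\det Dg\ne0$ on a dense set.
\end{proof}

\paragraph{Other base potentials.}
The choice $W=0$ is not essential in part (a). Consider any potential for which, on $\Omega$, the nodes are distinct and any two have jointly injective differential. Every node is active for $\Phi$, since the later steps are invertible. The same grouping argument shows that a geometric program with $\dot\Psi=\dot\Phi$ on $\Omega$ needs $L$ rounds.

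\begin{proof}[Proof of Corollary~\ref{cor:general}]
Consistency gives $\dot\Psi_z[\phi]=J\nabla\phi(z)$ at $H=0$. The only active point is therefore $y(z)=z$, which contradicts \eqref{eq:kernel}. For the second statement, \eqref{eq:commute} with $i=j$ says that the row space of $Dy_i$ is isotropic in $\R^{2d'}$. Its dimension $2d$ is at most $d'$.
\end{proof}

\subsection{Stability and convergence of sweeps}

\begin{lemma}[Rollout stability]
\label{lem:stable}
Let $(x_k,z_k)$ solve \eqref{eq:se} with a $\beta$-Lipschitz field $f_k$ in step $k$, where $h\beta\le\frac12$. Let $(x_k',z_k')$ solve it from the same state with fields $g_k$ satisfying $|g_k(x_k')-f_k(x_k')|\le\varepsilon$. Then $|x_k-x_k'|$ and $|z_k-z_k'|$ are at most $\Gamma\varepsilon$, where $\Gamma=Te^{2\beta T}$.
\end{lemma}

\begin{proof}
The maximum $E_k$ of the two differences satisfies $E_k\le E_{k-1}+h\beta E_k+h\varepsilon$, with $E_0=0$. Hence $E_k\le kh\varepsilon(1-h\beta)^{-k}\le\Gamma\varepsilon$.
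\end{proof}

Suppose that $\norm{\nabla^2H}\le\beta$ and $\norm{\nabla^3W}\le M$. Apply the lemma with $f_k$ the linearized fields of a PLAS sweep and $g_k=f$. If the anchors are within $\delta$ of the nodes, then the new anchors and the output have error at most
\begin{equation}
\delta^+=\tfrac12\Gamma M\delta^2.
\label{eq:quadratic}
\end{equation}

\subsection{Approximate symplecticity}

\paragraph{Tree expansions.}
Taylor expansion of \eqref{eq:newton} gives a P-series $z+\sum_\tau h^{|\tau|}a(\tau)F_\tau(z)/\sigma(\tau)$. Here $\tau$ ranges over rooted trees with vertices colored $q$ or $p$, $F_\tau$ is the elementary differential, and $\sigma$ is the symmetry factor \cite[Section III.2]{hlw}.

Let $\mathcal F$ be the real polynomial algebra generated by these trees. Its monomials are forests, and degree counts vertices. The linear maps $A_q,A_p$ attach a forest to a new root of the indicated color. Extend $a$ linearly and write $\av u=a(A_qu)$. We use the standard necessary conditions for symplectic order $N$:
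\begin{align}
a(A_pu)&=\av u &&(\deg u+1\le N),\notag\\
\av{u\,A_qv}+\av{v\,A_pu}&=\av u\av v &&(\deg u+\deg v+2\le N).
\label{eq:tree}
\end{align}
These are the symplecticity conditions for P-series in \cite[Section VI.7]{hlw}. The necessity proof there isolates each identity in the coefficient of its own power of $h$, so it applies order by order. See \cite{css,ac} for the unpartitioned case.

The \emph{level}, or Strahler number, of a single vertex is one. For any other tree, let $k$ be the largest level among the subtrees at its root. The tree has level $k$ if this value occurs once, and level $k+1$ otherwise. Let $\mathcal I_k$ be the ideal generated by the trees of level at least $k$. For either color $c$,
\begin{equation}
A_c\,\mathcal I_k\subset\mathcal I_k,\qquad A_c(\mathcal I_k\,\mathcal I_k)\subset\mathcal I_{k+1}.
\label{eq:ideal}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
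\emph{Step 1: $K$ rounds reach only level $K$.}
Suppose that the anchors of the first $k$ rounds involve only trees of level at most $k-1$. This holds for $k=1$, where they equal $z$. For such an anchor $y$, the trees in $hf(y)$ have root subtrees of level at most $k-1$, so their level is at most $k$. If a series $w$ has level at most $k$, each tree in $hf'(y)w$ has one root subtree from $w$ and all others of level at most $k-1$. Its level is again at most $k$. Thus every term \eqref{eq:newton} built from $k$ rounds has level at most $k$. By induction, $a(\tau)=0$ whenever $\tau$ has level above $K$.

\emph{Step 2: replace a stem by a multiplier.}
Define $\lambda_0=1$ and $\lambda_{j+1}=\av{\lambda_j}-A_p\lambda_j$, so that $\deg\lambda_j\le j$. Equation~\eqref{eq:tree} gives $\av{\lambda_{j+1}v}=\av{\lambda_jA_qv}$ when $j+\deg v+2\le N$. Iterating,
\begin{equation}
\av{\lambda_jv}=\av{A_q^jv}\qquad(\deg v+j+1\le N).
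\label{eq:stem}
\end{equation}

\emph{Step 3: halving the size lowers the level by one.}
We claim that, for $0\le j<K$,
\begin{equation}
\av{A_q^ju}=0\quad\text{whenever }u\in\mathcal I_{K-j}\text{ and }2^{j+1}(\deg u+j+1)\le N.
\label{eq:descent}
\end{equation}
Put $n=\deg u+j+1$ and $w=(A_q+A_p)(\lambda_ju)$. Then $w\in\mathcal I_{K-j}$, $\deg w\le n$, and $2n\le N$. Apply \eqref{eq:stem}, then \eqref{eq:tree} with both arguments equal to $\lambda_ju$, and then \eqref{eq:stem} again:
\[
\av{A_q^ju}^2=\av{\lambda_ju}^2=\av{\lambda_j\,uw}=\av{A_q^j(uw)}.
\]
By \eqref{eq:ideal}, $u'=A_q(uw)$ lies in $\mathcal I_{K-j+1}$. If $j=0$, the right side is $a(u')$, which vanishes by Step 1. If $j\ge1$, it equals $\av{A_q^{j-1}u'}$, and $\deg u'+j\le2n$. It then vanishes by \eqref{eq:descent} for $j-1$. This proves the claim. Since \eqref{eq:tree} is symmetric under exchanging the colors, the claim also holds with $A_p$ in place of $A_q$.

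\emph{Step 4: a contradiction on paths.}
Suppose that $N\ge K2^{K+1}$. Set $b_0=\hat b_0=1$, and for $n\ge1$ set $b_n=\av{A_q^{n-1}1}$ and $\hat b_n=\av{A_p^{n-1}1}$. Then $b_1=\hat b_1=\gamma\ne0$. Apply \eqref{eq:descent} with $j=K-1$ and $u=A_q^i1$ for $1\le i\le K$, and likewise for the other color. This gives
\[
b_n=\hat b_n=0\qquad(K<n\le2K).
\]
Let $\mu_{i,j}=\av{(A_p^i1)(A_q^j1)}$. Equation~\eqref{eq:tree} reads $\mu_{i,j+1}+\mu_{i+1,j}=\hat b_{i+1}b_{j+1}$. Its alternating sum over $i+j=n-2$ telescopes to
\[
\sum_{i=0}^n(-1)^i\,\hat b_i\,b_{n-i}=0\qquad(2\le n\le2K).
\]
Let $i_*,j_*\in[1,K]$ be the largest indices up to $2K$ with $\hat b_{i_*}\ne0$ and $b_{j_*}\ne0$. For $n=i_*+j_*$, the sum has exactly one nonzero term. This contradiction proves $N<K2^{K+1}$.

\emph{Step 5: PLAS.}
Fix $L$ and let $h\to0$. The statement is local, so we may cut off $H$ outside a ball. Constant anchors have error $O(h)$, and $\Gamma=O(h)$. By \eqref{eq:quadratic}, $K$ sweeps have error $O(h^{2^{K+1}-1})$. PLAS and the symplectic map $\Phi$ are smooth in $(h,z)$, so their Taylor coefficients in $h$, and hence those of their Jacobians, agree through order $2^{K+1}-2$.

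Thus $\lceil\log_2(N+2)\rceil-1$ rounds suffice for order $N$. Conversely, either $K>\log_2N$ or $N<2^{K+1}\log_2N$. Both give the stated lower bound.
\end{proof}

\subsection{The lattice-anchored scan}
\label{app:lattice}

\noindent\textbf{Full statement of Proposition~\ref{prop:lattice}.}
There is an absolute constant $C$ with the following property. In either class, suppose that $\norm{\nabla^2H}\le\beta$ and $\norm{\nabla^3W}\le M$ everywhere, that $h\beta\le\frac14$, and that $\delta>0$ satisfies $C\nu^7\Gamma M\delta\le1$, where $\Gamma=Te^{2\beta T}$. Then there is a smooth symplectic map $\widetilde\Phi$ of $\R^{2d}$ with
\[
\sup_z|\widetilde\Phi(z)-\Phi_W(z)|\le C\nu^6\Gamma M\delta^2.
\]
Given any guesses within $\delta$ of the nodes of \eqref{eq:se}, its value is determined by one round of at most $(\nu+1)L$ queries with $r=2$. If the lattice is shifted uniformly at random, independently of the guesses, the expected number of queries is at most $8L/5$.

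\begin{proof}
\emph{Construction.}
Put $\rho=32\nu\delta$ and $w=1/(2\nu)$. In this paragraph and the next, lengths are measured in units of $\rho$, so that $2\delta=w/8$. Let $\eta:\R\to[0,1]$ be smooth and $1$-periodic, equal to zero within $w/8$ of $\mathbb Z$ and to one at distance at least $w/4$ from $\mathbb Z$, with $\eta'=O(\nu)$ and $\eta''=O(\nu^2)$. For $l=0,\dots,\nu$, grid $l$ consists of the hyperplanes $x_j\in lw+\mathbb Z$. Let $c_l(x)$ be the center of its half-open cell containing $x$, and let $\mathcal T_cW$ be the quadratic Taylor polynomial at $c$. Define
\[
\chi_l(x)=\prod_{j=1}^\nu\eta(x_j-lw),\qquad \omega_l=\chi_l\prod_{k<l}(1-\chi_k),\qquad \widetilde W(x)=\sum_{l=0}^\nu\omega_l(x)\,\mathcal T_{c_l(x)}W(x).
\]
Say that a coordinate \emph{blocks} grid $l$ if it is within $3w/8$ of $lw+\mathbb Z$. Each coordinate blocks at most one grid, so there is a least unblocked index $l(x)\le\nu$. Then $\chi_{l(x)}=1$ on the ball of radius $w/8$ about $x$, and hence $\sum_l\omega_l=1$. The function $\widetilde W$ is smooth because $\omega_l$ vanishes near grid $l$.

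\emph{Queries.}
Let $\bar x$ be a guess and let $|x-\bar x|<w/8$. If $\omega_l(x)\ne0$, then $l\le l(\bar x)$ and $c_l(x)=c_l(\bar x)$. Thus $l(\bar x)+1$ queries determine $\widetilde W$ on this whole ball. Under a uniform shift, the event $l(\bar x)\ge k$ requires $k$ distinct coordinates to block the first $k$ grids. Its probability is at most $(\nu\cdot3w/4)^k=(3/8)^k$. Summing over $k\ge0$ bounds the expected number of queries per step by $8/5$.

\emph{Accuracy.}
Return to the original units. The vector $(\omega_l)_l$ is affine in each variable $\eta(x_j/\rho-kw)$ and has $\ell^1$ norm at most one when these variables lie in $[0,1]$. Its first and second partial derivatives in them therefore have $\ell^1$ norm at most four. At any point, at most $\nu$ of the variables are locally nonconstant. Hence $\sum_l\norm{\nabla^s\omega_l}=O((\nu^2/\rho)^s)$ for $s\le2$. Taylor's theorem gives $\norm{\nabla^s(\mathcal T_cW-W)}\le M(\sqrt\nu\rho)^{3-s}$ on the cell centered at $c$. By the product rule,
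\[
\norm{\nabla(\widetilde W-W)}=O(\nu^{11/2}M\delta^2),\qquad \norm{\nabla^2(\widetilde W-W)}=O(\nu^{13/2}M\delta),
\]
with absolute constants.

Let $\widetilde H$ be the Hamiltonian with $\widetilde W$ in place of $W$. Since $h\le\Gamma$, a sufficiently large $C$ ensures $h\norm{\nabla^2\widetilde H}\le\frac12$. Each step of \eqref{eq:se} for $\widetilde H$ then has a unique solution, and $\widetilde\Phi=\Phi_{\widetilde W}$ is smooth and symplectic. By Lemma~\ref{lem:stable}, its output and nodes differ from those of $\Phi_W$ by $O(\nu^{11/2}\Gamma M\delta^2)$, which is less than $\delta$ for large $C$. Every node of the new rollout therefore lies in the open ball of radius $2\delta$ about its guess. On these balls $\widetilde W$ is known after one round, so the rollout is determined without further queries.
\end{proof}

\paragraph{Use after PLAS.}
If the initial anchor error satisfies $\Gamma M\delta_0\le1$, then \eqref{eq:quadratic} gives $\Gamma M\delta_K\le2\cdot2^{-2^K}$. Doubly logarithmically many sweeps therefore supply the required guesses. The final pass is sequential but makes no queries, and it is explicit in the mechanical class.

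\paragraph{Role of the hypotheses.}
The map $W\mapsto\widetilde W$ is linear. On potentials bounded in $C^3$, the first variation of the one-round lattice scan at $W=0$ therefore approaches that of the exact flow as $h,\delta\to0$. Its anchors stay near the trajectory but are locally constant. So the invertibility assumption in Theorem~\ref{thm:depth}(b) cannot be dropped.

\end{document}
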